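# Unique Games Hardness and an Integrality Gap of 0.874 for MAX $\frac n2$-DIRECTED-BISECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAX $\frac n2$-DIRECTED-BISECTION asks for a set of half the vertices of a weighted directed graph that maximizes the weight of the arcs leaving it. Xu, Han, Huang and Zhang gave a 0.6458-approximation algorithm based on a semidefinite relaxation with triangle inequalities. We prove that, assuming the Unique Games Conjecture, the problem is NP-hard to approximate within 0.874. The previous bound, 0.87461, was inherited from MAX DICUT. Since MAX DICUT has a 0.87446-approximation algorithm, the new bound separates the two problems under the same assumption. We also prove, with no assumption, that the relaxation of Xu et al. has integrality ratio below 0.874. Both proofs can be checked by hand.

**Key words:** MAX $\frac n2$-DIRECTED-BISECTION, MAX DICUT, Hardness of approximation, Integrality gap, Semidefinite programming.

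## 1. Introduction

Let $G=(V,A)$ be a directed graph with an even number $n$ of vertices and arc weights $w_{ij}\ge0$. For $S\subseteq V$, let $w(S)$ be the total weight of the arcs from $S$ to $V\setminus S$. MAX DICUT is the problem of maximizing $w(S)$. In MAX $\frac n2$-DIRECTED-BISECTION (MDB) we also require $|S|=n/2$. An $r$-approximation algorithm returns a feasible set of (expected) weight at least $r$ times the optimum.

Ageev, Hassin and Sviridenko [1] obtained the ratio 0.5 for MDB. Semidefinite programming (SDP) gave 0.6440 in the work of Halperin and Zwick [8], and then 0.6458 in that of Xu, Han, Huang and Zhang [19]. Later, Raghavendra and Tan [17] and Austrin, Benabbas and Georgiou [3] used SDP hierarchies to remove most of the loss caused by a bisection constraint. Wu, Du and Xu [18] applied this approach to MDB. For MAX 2-SAT the loss can be removed entirely [3], and one may ask whether the same is true for MAX DICUT.

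For MAX DICUT, Lewin, Livnat and Zwick [12] obtained the ratio 0.87401 by a numerical analysis. Brakensiek, Huang, Potechin and Zwick [5] proved the ratio 0.87446. They also proved the ratio 0.87414 for MAX 2-AND, and hence for every Boolean constraint satisfaction problem of arity two. Under Khot's Unique Games Conjecture (UGC) [9], they showed that approximating MAX DICUT within 0.87461 is NP-hard. Adding isolated vertices transfers this bound to MDB, and we know of no stronger published bound. A proof of the UGC appears in the recent preprint [15]. We use only the statement, and keep it as an explicit hypothesis.

Unbalanced cardinality constraints are known to increase hardness. Under the UGC, Austrin and Stanković [4] proved a bound of about 0.858 for MAX CUT with $|S|\approx0.365n$. Du [7] gave a computer-assisted bound of about 0.8284 for directed cuts with a budget of about $0.093n$ vertices. Neither result concerns $|S|=n/2$. For undirected bisections, Brakensiek et al. [6] showed that the current rounding framework cannot attain the MAX CUT ratio.

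We prove two results.

* Assuming the UGC, it is NP-hard to approximate MDB within 0.874 (Theorem 3.6). This is below the ratio achievable for MAX DICUT, and below the ratio achievable for every unconstrained Boolean problem of arity two. The bound extends to every fixed rational value of $|S|/n$ in $(0,1)$ (Corollary 3.7).
* Unconditionally, there is an instance whose optimum is less than 0.874 times the value of the relaxation used in [8, 19] (Theorem 4.3).

Section 2 recalls the relaxation and describes our graphs. Section 3 proves the hardness result, and Section 4 the integrality gap. Section 5 discusses what remains open.

## 2. The SDP Relaxation and Our Construction

Write $w^*$ for the optimum of MDB. The algorithms of [8, 19] round the following relaxation, in which $v_0,\dots,v_n$ are unit vectors:

$$
\begin{aligned}
w^{\rm SDP}:=\max\ &\frac14\sum_{(i,j)\in A}w_{ij}(1+v_0\cdot v_i-v_0\cdot v_j-v_i\cdot v_j)\\
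\text{s.t. }&\sum_{i=1}^n v_i=0,\\
&\epsilon_1\epsilon_2\,v_i\cdot v_j+\epsilon_1\epsilon_3\,v_i\cdot v_k+\epsilon_2\epsilon_3\,v_j\cdot v_k\ge-1,\quad 0\le i,j,k\le n,\ \epsilon\in\{\pm1\}^3 .
\end{aligned}\tag{2.1}
$$

A *unique game* is a regular bipartite multigraph with sides $\mathcal A,\mathcal B$ and a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ on each edge. A labeling $\ell$ satisfies $e=(a,b)$ if $\pi_e(\ell(b))=\ell(a)$. The *value* of the game is the largest fraction of edges satisfied by one labeling. We use the UGC in its standard regular form (cf. [4, Conjecture 2.7]): for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

Our reduction follows Khot, Kindler, Mossel and O'Donnell [10], with biased long codes as in Austrin [2]. The cardinality constraint controls the average size of the solution inside these codes, as in [4]. The closest method is that of Du [7], who also uses a directed test with two vertex types and an affine bound on its Gaussian value. What is new here is a test that is exactly balanced and still beats the MAX DICUT ratio, together with an analytic proof of its affine bound.

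There are two types of vertices, $L$ and $H$. Type $t$ makes up a fraction $m_t$ of the graph, and the intended solution contains a fraction $p_t$ of that type. We set

$$
p_L=\frac7{17},\qquad p_H=\frac{1000}{1343},\qquad m_L=\frac{219}{298},\qquad m_H=\frac{79}{298}.
$$

Since $1343=17\cdot79$, we have

$$
m_Lp_L+m_Hp_H=\frac{1533+1000}{17\cdot298}=\frac12. \tag{2.2}
$$

Every arc has its head in type $L$. Arcs with tail in type $t$ are generated from the following distribution $\mu_t$ on (tail bit, head bit).

| | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $\mu_L$ | $3/17$ | $7/17$ | $7/17$ | $0$ |
| $\mu_H$ | $0$ | $343/1343$ | $10/17$ | $210/1343$ |

Under $\mu_t$ the two bits have means $p_t$ and $p_L$. In both cases their correlation is $-\rho$, where $\rho:=7/10$. A distribution of the form $\mu_L$ also occurs in the hard instance of [5].

The idea is as follows. Arcs inside $L$ reward a solution for taking more than $7/17$ of $L$. Arcs from $H$ reward it for taking all of $H$, which costs nothing in MAX DICUT. In a bisection these two demands compete for the same vertex budget.

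Let $\theta_L,\theta_H$ be positive rationals with sum 1, to be fixed in Lemma 3.2. Put

$$
C:=\frac7{17}\theta_L+\frac{10}{17}\theta_H,\qquad \eta:=10^{-7}.
$$

Because $C\ge7/17$,

$$
0.87399\,C+2\eta<0.874\,(C-6\eta). \tag{2.3}
$$

For $x\in\{0,1\}^R$, let $|x|$ be its number of ones, and write $(x\circ\pi)_j=x_{\pi(j)}$.

**Construction 2.1.** The input is a unique game.

Step 1. **Vertices:** Let $N$ be a fixed positive multiple of $298\cdot1343^R$. For each $b\in\mathcal B$, $t\in\{L,H\}$ and $x\in\{0,1\}^R$, create a *cloud* $(b,t,x)$ of $Nm_tp_t^{|x|}(1-p_t)^{R-|x|}$ vertices. Thus $n=N|\mathcal B|$.

Step 2. **Sampling:** Choose a uniform $a\in\mathcal A$ and two independent uniform edges $e=(a,b)$, $e'=(a,b')$ at $a$. Choose $t$ with probability $\theta_t$. Draw $(x_j,y_j)$ from $\mu_t$, independently for $j\in[R]$.

Step 3. **Noise:** Independently with probability $\eta$, resample each bit of $x$ and $y$ from its marginal distribution. Then do this a second time.

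Step 4. **Arcs:** Choose a uniform tail in the cloud $(b,t,x\circ\pi_e)$ and, independently, a uniform head in the cloud $(b',L,y\circ\pi_{e'})$. The weight of an arc is its probability under Steps 2–4.

For fixed $R$ this takes polynomial time. Loops contribute nothing to $w(S)$ or to (2.1), so they may be deleted.

## 3. Inapproximability of MDB

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For standard normal variables $Z_1,Z_2$ that are jointly normal with correlation $\rho$, define

$$
\Psi(x,y)=\Pr[Z_1\le x,\ Z_2\le y],\qquad \Gamma(\Phi(x),\Phi(y))=\Psi(x,y),
$$

and extend $\Gamma$ continuously to $[0,1]^2$. Put $\sigma=\sqrt{1-\rho^2}$ and $\kappa=(1+\rho)/\sigma=\sqrt{17/3}$. The function $\Psi$ is symmetric and satisfies (cf. [5, Proposition 2.14])

$$
\frac{\partial\Psi}{\partial x}=\varphi(x)\,\Phi\Big(\frac{y-\rho x}{\sigma}\Big),\qquad
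\frac{\partial\Psi}{\partial\rho}=\frac1{2\pi\sigma}\exp\Big(-\frac{x^2-2\rho xy+y^2}{2\sigma^2}\Big). \tag{3.1}
$$

For $z=(z_L,z_H)\in[0,1]^2$, let

$$
F(z)=\theta_L\Gamma(z_L,1-z_L)+\theta_H\Gamma(z_H,1-z_L),\qquad m(z)=m_Lz_L+m_Hz_H.
$$

We first evaluate these functions at one point. We then choose the weights so that this point maximizes $F-\lambda m$ for some $\lambda\ge0$. Set

$$
s=0.1915,\qquad r=0.555,\qquad z^*=(\Phi(-s),\Phi(r)).
$$

**Lemma 3.1.** *We have $m(z^*)>\frac12$, and*

$$
\Psi(-s,s)<0.87399\cdot\frac7{17},\qquad \Psi(r,s)<0.87399\cdot\frac{10}{17}.
$$

*Proof.* The alternating Taylor series of $\Phi$ gives

$$
\Phi(s)<0.575934,\qquad 0.710552<\Phi(r)<0.710553 .
$$

Hence $298\,(m(z^*)-\frac12)>79\cdot0.210552-219\cdot0.075934>0$.

For the other two bounds, integrate the second formula of (3.1) over the correlation, written as $(u^2-1)/(u^2+1)$. The values $u=0,1,\kappa$ correspond to the correlations $-1,0,\rho$. The differential of $\Psi(x,y)$ becomes

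$$
\frac{e^{-Q(u)}}{\pi(1+u^2)}\,du,\qquad Q(u)=\frac{1+u^2}{2}\Big(d^2+\frac{M^2}{u^2}\Big),\quad d=\frac{x-y}2,\quad M=\frac{x+y}2 .
$$

We use the estimates

$$
2.380476<\kappa<2.380477,\qquad \tfrac12\arcsin\rho<0.387699,\qquad \arctan\kappa=\tfrac\pi4+\tfrac12\arcsin\rho<1.173097 .
$$

First take $(x,y)=(-s,s)$. The probability vanishes at correlation $-1$, and $Q(u)=h(1+u^2)$ with $h=s^2/2=0.018336125$. For $q\ge0$ we have $e^{-q}\le1-q+q^2/2-q^3/6+q^4/24$. The averages of $1+u^2$, $(1+u^2)^2$ and $(1+u^2)^3$ over $[0,\kappa]$ are $26/9$, $56/5$ and less than $52$. Therefore

$$
\begin{aligned}
\pi\Psi(-s,s)&\le\arctan\kappa-\kappa\Big(h-\frac{13}9h^2+\frac{28}{15}h^3-\frac{13}6h^4\Big)\\
&<1.173097-2.380476\cdot0.0178617<1.130578 .
\end{aligned}
$$

So $\Psi(-s,s)<0.359875$, while $0.87399\cdot7/17>0.359878$.

Next take $(x,y)=(r,s)$, so that $d=0.18175$ and $M=0.37325$. We have $Q(u)\ge(d+M)^2/2>0.154$. Also, $Q$ is convex, with $Q(1)<0.173$ and $Q(\kappa)<0.193$. Thus $Q$ maps $[1,\kappa]$ into $[0.154,0.194]$. On this interval

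$$
e^{-q}\le0.98664-0.84\,q,
$$

by convexity and the endpoint bounds $e^{-0.154}<0.85728$ and $e^{-0.194}<0.82368$. Moreover,

$$
\int_1^\kappa\frac{Q(u)}{1+u^2}\,du=\frac{d^2(\kappa-1)+M^2(1-1/\kappa)}2>0.063196 .
$$

Integrating from correlation 0 gives

$$
\Psi(r,s)<\Phi(r)\Phi(s)+\frac{0.98664\cdot0.387699-0.84\cdot0.063196}{\pi}<0.409232+0.104863=0.514095 .
$$

Finally, $0.87399\cdot10/17>0.514111$. □

**Lemma 3.2.** *There are positive rationals $\theta_L,\theta_H$ with sum 1, and a number $\lambda\ge0$, such that*

$$
F(z)\le0.87399\,C+\lambda\Big(m(z)-\frac12\Big)\qquad\text{for all } z\in[0,1]^2. \tag{3.2}
$$

*Proof.* Define the positive numbers

$$
D_0=2\Phi(\kappa s)-1,\quad D_1=\Phi\Big(\frac{r-\rho s}\sigma\Big),\quad D_2=\Phi\Big(\frac{s-\rho r}\sigma\Big),\quad D_3=\frac{m_L}{m_H}D_2,\quad \omega=\frac{D_0}{D_1+D_3}.
$$

We begin with the real parameters

$$
\theta_L=\frac1{1+\omega},\qquad\theta_H=\frac\omega{1+\omega},\qquad\lambda=\frac{\theta_HD_2}{m_H}.
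$$

At $z=(\Phi(-x),\Phi(y))$, the function $(1+\omega)(F-\lambda m)$ equals

$$
\Lambda(x,y)=\Psi(-x,x)+\omega\Psi(y,x)-\omega D_3\Phi(-x)-\omega D_2\Phi(y).
$$

We claim that $(s,r)$ is a global maximizer of $\Lambda$. By (3.1),

$$
\frac{\partial\Lambda}{\partial y}=\omega\varphi(y)\Big[\Phi\Big(\frac{x-\rho y}\sigma\Big)-D_2\Big].
$$

The bracket is decreasing in $y$ and vanishes at $\hat y(x)=r+(x-s)/\rho$. So $\hat y(x)$ is the best $y$ for a given $x$.

Let $\tilde y(x)=(\hat y(x)-\rho x)/\sigma$. This is an affine function of slope $\sigma/\rho$, and $\sigma/\rho<\kappa$ because $\rho>1/2$. Using (3.1) again,

$$
\frac{d}{dx}\Lambda(x,\hat y(x))=\varphi(x)g(x),\qquad g(x)=1-2\Phi(\kappa x)+\omega\Phi(\tilde y(x))+\omega D_3 .
$$

The choice of $\omega$ gives $g(s)=0$, and clearly $g(-\infty)>0$. Since $D_0\le2\kappa s/\sqrt{2\pi}<\frac12<D_1<1$, we also have

$$
g(+\infty)=-1+D_0\frac{1+D_3}{D_1+D_3}\le-1+\frac{D_0}{D_1}<0 .
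$$

The derivative $g'(x)$ has the sign of

$$
\ln\frac{\omega\sigma}{2\kappa\rho}+\frac{\kappa^2x^2-\tilde y(x)^2}2 ,
$$

which is a quadratic with positive leading coefficient. As $g(-\infty)>g(+\infty)$, this quadratic has two roots $x_1<x_2$.

On $(-\infty,x_1]$ the function $g$ increases from a positive limit, so it is positive. On $[x_2,\infty)$ it increases to a negative limit, so it is negative. In between it is strictly decreasing. Hence $s$ is the only zero of $g$, and the sign changes there from positive to negative. Since $\hat y(s)=r$, the claim follows.

By continuity, $z^*$ maximizes $F-\lambda m$ on the closed square. Lemma 3.1 now gives, for all $z$,

$$
F(z)-\lambda\Big(m(z)-\frac12\Big)\le F(z^*)-\lambda\Big(m(z^*)-\frac12\Big)\le F(z^*)<0.87399\,C .
$$

The last inequality is strict and does not involve $z$. Changing $\theta_H=1-\theta_L$ by $\varepsilon$ changes $C$ and each $F(z)$ by at most $|\varepsilon|$. So (3.2) also holds for sufficiently close rational weights. □

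Fix these weights in Construction 2.1.

**Lemma 3.3.** *If the game has value at least $1-\eta$, then $w^*\ge C-6\eta$.*

*Proof.* Take an optimal labeling $\ell$, and let $S$ be the union of the clouds $(b,t,x)$ with $x_{\ell(b)}=1$. By (2.2), $|S|=n/2$.

In Step 2, the pair $(x_{\ell(a)},y_{\ell(a)})$ equals $(1,0)$ with probability $C$. Step 3 touches this pair with probability at most $4\eta$. One of $e,e'$ is unsatisfied with probability at most $2\eta$. If the first event occurs and the other two do not, the sampled arc leaves $S$. □

For the other direction, recall that the influence $\mathrm{Inf}_j(f)$ of a coordinate under a product measure is the expected variance of $f$ when only that coordinate is resampled. It is a convex function of $f$. We use the following case of a theorem of Mossel.

**Lemma 3.4** ([13, Theorem 1.14]). *Let $\mu$ be a distribution on $\{0,1\}^2$ with full support whose correlation has absolute value at most $\rho$. For every $\varepsilon>0$ there is a $\tau\in(0,1)$, independent of $R$, with the following property. If $f,g:\{0,1\}^R\to[0,1]$ have all influences at most $\tau$ under the respective marginals of $\mu^R$, then*

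$$
E_{(x,y)\sim\mu^R}[f(x)g(y)]\le\Gamma(Ef,Eg)+\varepsilon .
$$

Let $\mu_t'$ be the distribution obtained from $\mu_t$ after the first round of noise in Step 3. It has full support, the same marginals as $\mu_t$, and correlation $-(1-\eta)^2\rho$. Choose a $\tau$ that works in Lemma 3.4 for both $\mu'_L$ and $\mu'_H$ with $\varepsilon=\eta$. Set $\delta:=\eta^2\tau^2/8$.

**Lemma 3.5.** *If the game has value at most $\delta$, then every set $S$ with $|S|\le n/2$ satisfies*

$$
w(S)\le0.87399\,C+2\eta .
$$

*Proof.* Let $f_{b,t}(x)$ be the fraction of the cloud $(b,t,x)$ that lies in $S$. Functions with subscript $t$ are always considered under the $p_t$-biased product measure. Define

$$
g_{a,t}(x)=E_{e=(a,b)}\,f_{b,t}(x\circ\pi_e),\qquad z_a=(Eg_{a,L},\,Eg_{a,H}).
$$

By regularity, $E_a\,m(z_a)=|S|/n\le\frac12$.

Let $T$ be the operator that averages a function over one round of noise. It preserves means. The independence of the choices in Construction 2.1 gives

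$$
w(S)=E_a\sum_t\theta_t\,E_{(x,y)\sim(\mu_t')^R}\big[Tg_{a,t}(x)\,(1-Tg_{a,L}(y))\big]. \tag{3.3}
$$

Call $a$ *bad* if $\mathrm{Inf}_j(Tg_{a,t})>\tau$ for some $j$ and $t$, and let $\beta$ be the fraction of bad vertices. We show that $\beta\le\eta$.

For $b\in\mathcal B$, let $J_b$ be the set of coordinates with influence at least $\tau/2$ on $Tf_{b,L}$ or on $Tf_{b,H}$. For any $[0,1]$-valued $f$, the biased Fourier expansion gives

$$
\sum_j\mathrm{Inf}_j(Tf)=\sum_{I\subseteq[R]}|I|(1-\eta)^{2|I|}\hat f(I)^2\le\frac1\eta .
$$

Hence $|J_b|\le4/(\eta\tau)$. If $j,t$ witness that $a$ is bad, convexity gives

$$
E_{e=(a,b)}\,\mathrm{Inf}_{\pi_e^{-1}(j)}(Tf_{b,t})>\tau .
$$

Influences are at most 1, so $\pi_e^{-1}(j)\in J_b$ for at least a $\tau/2$ fraction of the edges at $a$.

Give each bad $a$ such a label $j$, and give each $b$ with $J_b\neq\emptyset$ a uniform label from $J_b$. Label the remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\beta\eta\tau^2/8$. This is at most $\delta$, so $\beta\le\eta$.

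Now apply Lemma 3.4 in (3.3) to each $a$ that is not bad, and bound the contribution of each bad $a$ by 1. Together with (3.2), this yields

$$
w(S)\le E_aF(z_a)+2\eta\le0.87399\,C+\lambda\Big(E_a\,m(z_a)-\frac12\Big)+2\eta\le0.87399\,C+2\eta .\qquad\square
$$

Since $\delta\le\eta$, Lemmas 3.3 and 3.5 and inequality (2.3) show that a 0.874-approximation for MDB distinguishes games of value at least $1-\delta$ from games of value at most $\delta$. This proves the main result.

**Theorem 3.6.** *Assuming the UGC, it is NP-hard to approximate MAX $\frac n2$-DIRECTED-BISECTION within 0.874.*

**Corollary 3.7.** *Assume the UGC and fix a rational $\nu\in(0,1)$. Then MAX DICUT with the constraint $|S|=\nu|V|$ is NP-hard to approximate within 0.874.*

*Proof.* For $\nu\le\frac12$, choose $N$ so that $n/(2\nu)$ is an integer, and add isolated vertices until there are $n/(2\nu)$ vertices. The set of Lemma 3.3 is still feasible. Every feasible set contains at most $n/2$ original vertices, so Lemma 3.5 still applies. For $\nu>\frac12$, take the instance for $1-\nu$ and reverse all arcs, which replaces each set by its complement. □

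## 4. Integrality Gap of the Relaxation

We apply Construction 2.1 to the game of Khot and Vishnoi [11]. The tensor powers below also come from [11]. Satisfying the triangle inequalities approximately and then repairing them by mixing follows Raghavendra and Steurer [16]. In addition, we must keep the balance equation exact.

Choose an even integer $K$ such that

$$
\varepsilon_K:=2^{1-K/2}+2(0.9)^K\le\eta/6 .
$$

Put $\gamma=\eta/(2K)$, and let $R$ be a power of two with $R^{-\gamma}\le\delta$. Identify $[R]$ with a vector space over $\mathbb F_2$. Its characters $\chi_j$, $j\in[R]$, form a subgroup of $\{\pm1\}^R$ under coordinatewise multiplication. They are also an orthonormal basis for the inner product $\langle f,g\rangle=R^{-1}\sum_kf_kg_k$.

Let $\mathcal A$ and $\mathcal B$ be two copies of a set of coset representatives of this subgroup. To sample an edge, choose a uniform $a\in\mathcal A$ and a string $\xi\in\{\pm1\}^R$ whose entries are independently $-1$ with probability $\gamma$. Write $a\xi=b\chi_c$ with $b\in\mathcal B$, and take the edge $e=(a,b)$ with $\pi_e(j)=j+c$. All probabilities are rational and $b$ is uniform, so parallel edges turn this into a regular multigraph.

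**Lemma 4.1** ([11]). *This game has value at most $\delta$.*

*Proof.* A labeling defines the sets $P=\{a\chi_{\ell(a)}:a\in\mathcal A\}$ and $P'=\{b\chi_{\ell(b)}:b\in\mathcal B\}$, each of density $1/R$ in $\{\pm1\}^R$. It satisfies a fraction $R\Pr[f\in P,\ f\xi\in P']$ of the edges, where $f$ is uniform. By the two-function hypercontractive inequality [14], this is at most

$$
R\,\|1_P\|_{2-2\gamma}\|1_{P'}\|_{2-2\gamma}=R^{-\gamma/(1-\gamma)}\le\delta .\qquad\square
$$

**Lemma 4.2.** *The graph built from this game has $w^{\rm SDP}\ge C-6\eta$.*

*Proof.* Let $u_{b,j}=(b\chi_j)^{\otimes K}$. For fixed $b$ these vectors are orthonormal. Let $v_0$ be a unit vector orthogonal to all the $u_{b,j}$. For a vertex $i$ in the cloud $(b,t,x)$, put $X_j=2x_j-1$ and $\bar X=E_jX_j$, and define

$$
v_i=\bar Xv_0+R^{-1/2}\sum_j(X_j-\bar X)\,u_{b,j}.
$$

This is a unit vector. For a $p_t$-biased $x$ its expectation is $(2p_t-1)v_0$, so (2.2) gives $\sum_{i=1}^nv_i=0$. If a second vertex $i'$ has data $b',X'$, then

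$$
v_i\cdot v_{i'}=\bar X\bar X'+\sum_c\langle b,b'\chi_c\rangle^K\big(E_jX_jX'_{j+c}-\bar X\bar X'\big). \tag{4.1}
$$

Each covariance in (4.1) has absolute value at most 1. By Parseval's identity, $\sum_c\langle b,b'\chi_c\rangle^2=1$.

*The objective.* Consider a sampled arc whose two game edges are given by $a\xi=b\chi_c$ and $a\xi'=b'\chi_{c'}$. Let $x,y$ be the strings after Step 3. Put

$$
\zeta=\langle b,b'\chi_{c+c'}\rangle=\langle\xi,\xi'\rangle .
$$

The shift $c+c'$ realigns $x\circ\pi_e$ with $y\circ\pi_{e'}$. Its coefficient in (4.1) is $\zeta^K$, and the other coefficients sum to at most $1-\zeta^K$. So the inner product of the two endpoints is within $2(1-\zeta^K)$ of $E_j(2x_j-1)(2y_j-1)$. The arc therefore contributes at least

$$
E_j[x_j(1-y_j)]-\tfrac12(1-\zeta^K)
$$

per unit of weight. By Jensen's inequality, $E\zeta^K\ge(1-2\gamma)^{2K}\ge1-4K\gamma=1-2\eta$. Hence the objective is at least $(C-4\eta)-\eta=C-5\eta$.

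*The triangle inequalities.* The vector assigned to the all-ones string is $v_0$, so it suffices to consider three vertices. Let their data be $b_k,X^k$ for $k=1,2,3$.

For each pair $k,l$, let $c_{kl}$ maximize $|\langle b_k,b_l\chi_c\rangle|$. Call the maximum $\beta_{kl}$, and put $q_{kl}=\beta_{kl}^K$. Every other shift has squared inner product at most $\frac12$, so the other coefficients in (4.1) sum to at most $2^{1-K/2}$. Thus the inner product of the two vectors is within $2^{1-K/2}$ of

$$
(1-q_{kl})\bar X^k\bar X^l+q_{kl}\,E_jX^k_jX^l_{j+c_{kl}}. \tag{4.2}
$$

The triangle inequality for Hamming distance gives

$$
\beta_{23}\ge|\langle b_2,b_3\chi_{c_{12}+c_{13}}\rangle|\ge\beta_{12}+\beta_{13}-1. \tag{4.3}
$$

Since $u\mapsto\max(u,0)^K$ is convex and nondecreasing, it follows that $q_{12}+q_{13}\le1+q_{23}$.

Number the vertices so that $q_{23}$ is the smallest of the three. Sample labels $j_1,j_2,j_3$, each uniformly distributed, as follows.

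* With probability $q_{23}$, set $j_2=j_1+c_{12}$ and $j_3=j_1+c_{13}$.
* With probability $q_{12}-q_{23}$, set $j_2=j_1+c_{12}$ and choose $j_3$ independently.
* With probability $q_{13}-q_{23}$, set $j_3=j_1+c_{13}$ and choose $j_2$ independently.
* Otherwise, choose all three independently.

For the pairs 12 and 13, $E[X^k_{j_k}X^l_{j_l}]$ equals (4.2). If $\beta_{23}>0.9$, the middle term of (4.3) exceeds $0.8$. Parseval's identity then forces $c_{23}=c_{12}+c_{13}$, and equality holds for the pair 23 too. If $\beta_{23}\le0.9$, the error for that pair is at most $2q_{23}\le2(0.9)^K$.

So the three inner products are within $\varepsilon_K$ of the pairwise moments of three $\pm1$ random variables. Such moments satisfy the triangle inequalities. Hence the left side of every triangle inequality in (2.1) is at least $-1-3\varepsilon_K\ge-1-\eta/2$.

*The repair.* Let $Y$ be the Gram matrix of $v_0,\dots,v_n$. Let $Y'$ be the average of the Gram matrices of all integral bisections. Its off-diagonal entries are $0$ or $-1/(n-1)$.

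The matrix $(1-\eta)Y+\eta Y'$ is the Gram matrix of unit vectors satisfying the balance equation. For three distinct indices, the left side of a triangle inequality is at least

$$
-(1-\eta)\Big(1+\frac\eta2\Big)-\frac{3\eta}{n-1}\ge-1,
$$

because $n\ge7$. Triangle inequalities with a repeated index hold for all unit vectors. So this matrix is feasible for (2.1), and its objective value is at least $(1-\eta)(C-5\eta)\ge C-6\eta$. □

Lemmas 3.5 and 4.1 give $w^*\le0.87399\,C+2\eta$ for this graph. With Lemma 4.2 and (2.3), we obtain our second result.

**Theorem 4.3.** *There is an instance of MAX $\frac n2$-DIRECTED-BISECTION with $w^*<0.874\,w^{\rm SDP}$.*

## 5. Discussions

By Theorem 4.3, no choice of mapping, rotation, rounding or swapping in [19] can guarantee $0.874\,w^{\rm SDP}$. Under the UGC, Theorem 3.6 shows that a stronger polynomial-time relaxation cannot reach the ratio 0.874 either, unless P = NP.

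Known algorithms leave little room to lower the constant in Theorem 3.6. The linear-bias rounding of [3] produces a nearly balanced set from a strengthening of (2.1). It puts $i$ in $S$ with probability $(1+c\,v_0\cdot v_i)/2$, where $c=0.8645\ldots$. It separates $i$ from $j$ with probability at least $\alpha(1-v_i\cdot v_j)/2$, where $\alpha=0.8736$. If $d_{ij},d_{ji}\ge0$ are the SDP values of the two opposite arcs, then

$$
\Pr[i\in S,\ j\notin S]\ge\frac\alpha2(d_{ij}+d_{ji})+\frac c2(d_{ij}-d_{ji})\ge0.869\,d_{ij}.
$$

The remaining interval thus has width about 0.005. We do not determine the exact threshold, and tests with more vertex types may give a slightly smaller bound than ours.

We prove nothing about MAX $\frac n2$-DENSE-SUBGRAPH, the other problem treated in [19]. The reduction controls the size of a solution only on average over the game. If the game has two equal components, a solution can take all vertices belonging to one of them and induce half of the total weight. That problem therefore seems to need a starting point with additional expansion properties.
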